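# Decoupled Graph Neural Networks Can Oversmooth with Logarithmic Scope

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoupled Graph Neural Network (GNN) runs arbitrarily many layers on a small subgraph, the *scope*, extracted around each target node. Zeng et al. proved that different scopes almost surely give different embeddings at infinite depth, and concluded that decoupling prevents oversmoothing. We ask how different the embeddings must be. We determine the smallest Dirichlet energy attainable with scopes of at most $K$ nodes on every graph of bounded degeneracy, up to constant factors and a necessary additive $O(\log K/K)$. It is the fraction of edges cut by an optimal radius-$r$ clustering, averaged over $r\le K$. Our upper bound needs no sparsity assumption. Thus *every* connected $N$-node graph has an extractor of energy $O(\log N/K)$, which is tight on expanders. On planar graphs the worst-case rate is $\Theta(\log K/K)$. On expanders, the numerical rank can tend to one as soon as $K\gg\log N$, even with pairwise distinct scopes. A much stronger guarantee comes from bounding the *load*, the number of scopes containing a node. Top-$K$ Personalized PageRank does not bound the load and can collapse all embeddings, while its degree-normalized variant does bound it.

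## 1 Introduction

Repeated graph convolution drives node embeddings towards a common direction [2, 3, 4]. The shaDow-GNN design of Zeng et al. [1] responds by confining the propagation for each target $v$ to a small connected subgraph around $v$. For the GCN backbone, they show that nodes with different scopes almost surely keep different embeddings at infinite depth. In particular, scopes of size $K$ leave at least $N/K$ distinct embeddings, whichever extractor is used.

However, distinct vectors can be very close. Oversmoothing is usually measured in one of two quantitative ways:

- *Local* collapse: adjacent nodes have similar embeddings, so the Dirichlet energy is small [4].
- *Global* collapse: most embeddings are nearly parallel, so the numerical rank is close to one [5].

How much protection does a small scope give against either one? The question should be asked over all extractors, since [1] allows the extractor to be heuristic, model based or learned.

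**The limit of small scopes.** One may expect the protection to be strong on expanders, where adjacent nodes have substantially different $L$-hop neighborhoods until these cover half the graph. Yet a scope need not be a ball. We construct scopes consisting of a shared core and a thin path to the target. They reach energy $O(\log N/K)$ on every connected graph. Conversely, we turn any low-energy extractor into good clusterings at all radii simultaneously. Together, the two directions give a formula for the minimum energy of each sparse graph.

**Two sizes of an extractor.** The scope size counts the nodes that one target sees. The *load* counts the targets that see one node. On expanders, energy can vanish once the scope size exceeds the order of $\log N$, but it stays bounded below until the load exceeds $N/2$.

**Practical extractors.** For $L$-hop extraction on bounded-degree graphs, the energy summed over radii is proportional to the logarithm of the neighborhood size. For top-$K$ Personalized PageRank (PPR), we give sparse graphs on which all embeddings collapse with $K$ independent of $N$.

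## 2 Preliminaries

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ nodes. Let $d$ be its shortest path distance and $B_v(r)$ the ball of radius $r$ around $v$. For $S\subseteq V$, let
$$F(S)=\{(x,y)\in S^2: x=y\text{ or }xy\in E\},\qquad \operatorname{vol}(S)=|F(S)|.$$
Let $\delta_S(x)$ be one plus the degree of $x$ in the subgraph induced by $S$. The *density* of $G$ is $D=\max_{S\neq\emptyset}\operatorname{vol}(S)/|S|$. Bounded density is equivalent to bounded degeneracy. We have $D\le\Delta+1$ for maximum degree $\Delta$, and $D<7$ for planar graphs.

A *$(\Delta,\beta)$-expander* is a $\Delta$-regular graph in which at least $\beta|U|$ edges leave each set $U$ with $|U|\le N/2$. The Jaccard distance is $J(A,B)=|A\triangle B|/|A\cup B|$. The letter $C$ denotes absolute constants, and $K\ge2$ is an integer.

**Definition 2.1.** (Extractor) An extractor assigns to each $v$ a scope $S_v\ni v$ inducing a connected subgraph. Its *size* is $\max_v|S_v|$. Its *load* is $\max_w|\{v:w\in S_v\}|$.

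Define the unit vector $e_S$ by $e_S(x)=\sqrt{\delta_S(x)/\operatorname{vol}(S)}$ on $S$ and zero elsewhere, and write $e_v=e_{S_v}$. By [1, Proposition 3.1], infinitely many GCN propagations of the features $X$ on $S_v$ give $v$ the embedding $e_v(v)\,e_v^{\mathsf T}X$. We remove the positive scalar $e_v(v)$, as [1, Theorem 3.2] permits. The embedding matrix is then $PX$, where $P$ has rows $e_v^{\mathsf T}$.

**Definition 2.2.** (Energy) The energy of an extractor is
$$\mathcal E=\frac1{|E|}\sum_{uv\in E}\|e_u-e_v\|^2\in[0,2].$$
Let $\varepsilon(K)$ be the minimum energy over extractors of size at most $K$.

For independent standardized features, every entry of $PX$ has variance one, and $\mathcal E$ is the expected Dirichlet energy per edge and channel. So small energy cannot come from shrinking the embeddings. For global collapse we use $\operatorname{NumRank}(P)=\|P\|_F^2/\|P\|_2^2$.

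**Definition 2.3.** (Cut profile) A radius-$r$ clustering is a map $c:V\to V$ with $d(v,c(v))\le r$ for all $v$. Let $\gamma(r)$ be the minimum, over such maps, of the fraction of edges $uv$ with $c(u)\ne c(v)$. Put $\Gamma(K)=\sum_{r=0}^K\gamma(r)$.

## 3 Oversmoothing of Decoupled GNNs

We first reduce the distance between embeddings to the overlap between subgraphs (Section 3.1). We then find the minimum energy under a size constraint (Section 3.2) and under a load constraint (Section 3.3). Section 3.4 treats the two extractors evaluated in [1]. All proofs are in Appendix A.

### 3.1 Similarity Analysis on shaDow-GCN: Set Overlap Perspective

**Proposition 3.1.** For all nonempty $S,T\subseteq V$,
$$\tfrac12J(F(S),F(T))\le\|e_S-e_T\|^2\le2J(F(S),F(T)).$$
Moreover, $J(S,T)\le D\|e_S-e_T\|^2$.

So an extractor oversmooths exactly when most adjacent targets receive nearly the same subgraph. This is hard to arrange because each subgraph must be small, connected, and contain its own target.

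### 3.2 Energy under Bounded Scope: Graph Decomposition Perspective

**Theorem 3.2.** For every connected graph and every $K$,
$$\varepsilon(K)\le C\,\frac{\Gamma(K)+\log K}{K}\qquad\text{and}\qquad \Gamma(K)\le C\big(DK\varepsilon(K)+\log K\big).$$
In particular, on graphs of bounded density,
$$K\varepsilon(K)+\log K=\Theta\big(\Gamma(K)+\log K\big).$$

**From clusterings to scopes.** Take optimal clusterings at geometrically decreasing radii. All nodes in a top-level cluster share a core of about $K$ nodes. Each target attaches its successive cluster centers to this core, and finally itself. Two targets first separated at radius $r$ then differ in only $O(r)$ nodes. Since scopes are induced, one attached node could bring in many edges. We choose the core and the paths to prevent this.

**From scopes to clusterings.** Sampling a nearby node of each scope gives a clustering of any desired radius. Done directly, this charges a difference between two scopes at every radius and loses a factor $\log K$. Sampling from a fixed annulus avoids the repeated charge, but is unstable when many nodes lie near its inner boundary. We choose that boundary adaptively, so that each difference has constant total cost over all radii.

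**Corollary 3.2.1.**

1. Every connected graph has $\varepsilon(K)\le C\log N/K$.
2. Connected graphs excluding a fixed minor $H$ have $\varepsilon(K)=O_H(\log K/K)$.
3. For any family of connected graphs, $\sup_G\varepsilon(K)\to0$ as $K\to\infty$ if and only if $\sup_G\gamma(r)\to0$ as $r\to\infty$.

**Corollary 3.2.2.** Let $\bar d$ be the mean distance between two independent uniform nodes. Some extractor of size at most $K$ satisfies
$$\frac1{\operatorname{NumRank}(P)}\ge1-C\,\frac{\bar d+\log K}{K}.$$

The next theorem shows that both rates in Corollary 3.2.1 are tight. It also shows that the second inequality of Theorem 3.2 needs its $\log K$ term.

**Theorem 3.3.**

1. Fix $\Delta$ and $\beta$. There is $c>0$ such that all sufficiently large $(\Delta,\beta)$-expanders have $\varepsilon(K)=\Theta(\min\{1,\log N/K\})$ for $K\le N^c$.
2. On these expanders, if $K\le N/2$ and $K/\log N\to\infty$, there are extractors of size at most $K$ with pairwise distinct scopes and $\operatorname{NumRank}(P)\to1$.
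3. The $n\times n$ grid with $n\ge8K$ has $\varepsilon(K)\ge\ln K/(80K)$.
4. The cycle with $N>2K+1$ has $\varepsilon(K)\le4/K$ and $\Gamma(K)\ge\frac12\ln K$.

The extractors in part 2 satisfy the strongest guarantee of [1]: all $N$ embeddings are almost surely different. Their propagation matrix nevertheless approaches numerical rank one.

### 3.3 Energy under Bounded Load: Graph Partitioning Perspective

Let $\kappa(B)$ be the smallest fraction of edges cut by a partition of $V$ into parts of at most $B$ nodes.

**Theorem 3.4.** On every connected graph, the minimum energy over extractors of load at most $B$ lies between $\kappa(B)/2$ and $2\kappa(B)$.

On a $(\Delta,\beta)$-expander, summing the boundaries of the parts gives $\kappa(B)\ge\beta/\Delta$ for $B\le N/2$. Thus any extractor with energy below $\beta/(2\Delta)$ puts some node in more than half of all scopes.

### 3.4 Subgraph Extraction Algorithms

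**$L$-hop extraction.** Here $S_v=B_v(L)$. The load equals the size, so Theorem 3.4 applies. We can also describe the energy $\mathcal E_L$ across radii.

**Proposition 3.5.** For maximum degree $\Delta$ and every $R\ge1$,
$$\sum_{L=0}^{R-1}\mathcal E_L=\Theta_\Delta\Big(\frac1N\sum_v\ln|B_v(R)|\Big).$$

So the average energy over radii stays bounded below exactly when the geometric mean of the neighborhood sizes grows exponentially. For this extractor, avoiding oversmoothing across radii requires neighborhood explosion.

**PPR extraction.** Let $\pi_v$ be the PPR vector of $v$ for the simple random walk with restart probability $\alpha\in(0,1)$. The top-$K$ extractor keeps its $K$ largest entries. Following the degree normalization of [14], define the *normalized* extractor by
$$S_v=\{v\}\cup\{w:\pi_v(w)\ge\theta\deg w\}.$$

**Proposition 3.6.** The normalized extractor has connected scopes, and size and load at most $1+1/\theta$. For each $\alpha$, there are arbitrarily large $K$ and, for each such $K$, arbitrarily large graphs of average degree at most nine on which:

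1. top-$K$ extraction gives $\|e_u-e_v\|^2=O_\alpha(1/K)$ for *all* $u,v$;
2. normalized extraction has energy at least an absolute positive constant whenever $1+1/\theta\le N/4$.

**Remark on the setting.** Like the oversmoothing analysis of [1], ours concerns linear propagation at infinite depth. It makes no claim about the accuracy of trained nonlinear models. The extractors in Theorem 3.2 use the whole graph, and serve to show what a size bound alone can guarantee. We have not optimized constants.

## 4 Related Work

**Oversmoothing.** Energy decay and rank collapse have been studied for propagation on the full graph [2, 3, 4, 5]. The closest result for decoupled models is the distinctness theorem of [1]. We know of no earlier bounds on the minimum energy as a function of scope size or load.

**Metric decompositions.** We use MinHash sampling [6], and the random radii and telescoping volume ratios of [7, 8]. The bound on $\gamma$ for excluded minors is from [9]. Low-stretch spanning trees also route adjacent nodes along nearly the same paths. They have a logarithmic lower bound on grids [10], and the recent logarithmic spanning tree embeddings of [11] suggest another route to Corollary 3.2.1(1) for bounded degree. Our upper bound controls induced edges at arbitrary degree. Our lower bounds hold for arbitrary connected scopes, with no common tree.

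**Property A.** Assigning nearly equal sets to nearby points is the idea behind Yu's property A [12]. Niblo, Wright and Zhang, and then Zhang and Zhu, showed that ordinary subsets suffice in spaces of bounded geometry [13]. Corollary 3.2.1(3) is an edge-averaged relative of these results. Their sets need not be connected, and their statements are qualitative. Theorem 3.2 gives the tradeoff between size and overlap for connected sets.

## 5 Conclusion

We have characterized how smooth the embeddings of an infinitely deep decoupled GCN can be. Under a size constraint, the answer on sparse graphs is the averaged cut profile, up to an additive $O(\log K/K)$. On no graph does a size bound much larger than $\log N$ rule out oversmoothing. Under a load constraint, the answer is the cost of partitioning into small parts. This makes load a natural quantity to control when designing or learning an extractor.

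## A Proofs

We repeatedly use *MinHash* [6]. Given nonempty finite sets $A_v$, order their union uniformly at random and let each $v$ select the first element of $A_v$. Then $u$ and $v$ select different elements with probability $J(A_u,A_v)$. In particular, $J$ satisfies the triangle inequality.

### A.1 Proof on Set Overlap

*Proof of Proposition 3.1.* Note that $F(S)\cap F(T)=F(S\cap T)$. On $S\cap T$, both $\delta_S$ and $\delta_T$ are at least $\delta_{S\cap T}$. Therefore
$$\langle e_S,e_T\rangle\ge\frac{\operatorname{vol}(S\cap T)}{\sqrt{\operatorname{vol}(S)\operatorname{vol}(T)}}\ge1-J(F(S),F(T)),$$
which gives the upper bound. For the lower bounds,
$$\|e_S-e_T\|^2\ge\sum_{x\in S\setminus T}\frac{\delta_S(x)}{\operatorname{vol}(S)}+\sum_{x\in T\setminus S}\frac{\delta_T(x)}{\operatorname{vol}(T)}.$$
Each pair in $F(S)\setminus F(T)$ has a coordinate in $S\setminus T$, so there are at most $2\sum_{x\in S\setminus T}\delta_S(x)$ such pairs. Hence the right side is at least $J(F(S),F(T))/2$. It is also at least $J(S,T)/D$, since $\delta\ge1$ and both volumes are at most $D|S\cup T|$. ∎

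### A.2 Proof of the Upper Bound in Theorem 3.2

We may assume $K\ge512$, since $\mathcal E\le2$. We may also assume $N>K$, since otherwise $S_v=V$ has energy zero. Put $\ell=\lceil\log_2K\rceil$.

**Cores.** Every node $z$ lies in a connected set $Z(z)$ with $K/4\le|Z(z)|\le K/2$ such that each outside node has at most $5\ell\operatorname{vol}(Z(z))/K$ neighbors in it.

To see this, start from a connected set of $\lceil K/4\rceil$ nodes containing $z$, and add violating nodes one at a time. Each addition preserves connectivity and multiplies the volume by at least $1+10\ell/K\ge2^{10\ell/K}$. After $\lceil K/5\rceil$ additions, the set would have at most $K/2$ nodes and volume at least $4^\ell\ge K^2$. This is impossible, so the process stops earlier.

**Scopes.** Let $r_i=2^i\ell$, and let $m$ be maximal with $r_m\le K/16$. Then $1\le m\le\ell$ and $r_m>K/32$. Let $c_0$ be the identity, and let $c_i$ attain $\gamma(r_i)$ for $1\le i\le m$.

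Set $S_v^m=Z(c_m(v))$. For $i=m-1,\dots,0$, obtain $S_v^i$ by adding a shortest path from $c_i(v)$ to the *set* $S_v^{i+1}$. Choose the path by a fixed rule depending only on this node and this set. Since $c_{i+1}(v)\in S_v^{i+1}$, the path adds at most $r_i+r_{i+1}=3r_i$ nodes. So $S_v=S_v^0$ is connected, contains $v$, and has between $K/4$ and $3K/4$ nodes.

**Volume added by one path.** Write $W=\operatorname{vol}(S_v^m)\ge K/4$. The new nodes at step $i$ form a shortest path of $G$, and only the last of them has neighbors in $S_v^{i+1}$. That node has at most $5\ell W/K$ neighbors in the core. It has at most three on each earlier path, because those are shortest paths too. Thus
$$\operatorname{vol}(S_v^i)-\operatorname{vol}(S_v^{i+1})\le9r_i+2\Big(\frac{5\ell W}{K}+3\ell\Big)\le\frac{70r_i}{K}W.$$

**Energy.** For $u\ne v$, let $j$ be the largest index with $c_j(u)\ne c_j(v)$. If $j<m$, the two nodes have the same core and $S_u^{j+1}=S_v^{j+1}$. Therefore
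$$J(F(S_u),F(S_v))\le2\sum_{i\le j}\frac{70r_i}{K}\le\frac{280r_j}{K}.$$
The final bound also holds for $j=m$, where it exceeds one. By Proposition 3.1,
$$\mathcal E\le\frac{560}{K}\Big(\ell+\sum_{j=1}^mr_j\gamma(r_j)\Big)\le\frac{560}{K}\big(\ell+2\Gamma(K)\big).$$
The last step uses $r_j\gamma(r_j)\le2\sum_{r_{j-1}<r\le r_j}\gamma(r)$, which holds because $\gamma$ is nonincreasing. ∎

The proof never uses that $u$ and $v$ are adjacent. It remains valid if both $\mathcal E$ and $\gamma$ are averaged over any other distribution on pairs.

### A.3 Proof of the Lower Bound in Theorem 3.2

A *configuration* is a finite set whose elements have levels in $\{0,\dots,m+1\}$, with at least one element of level $0$. For $0\le j\le m$, let $M_j$ count the elements of level at most $j$, and put $x_j=M_j/16^j$. Set $M_{-1}=0$.

For $\lambda\in[8,16]$, let $a_j(\lambda)$ be the largest maximizer of
$$(M_j-M_i)\exp(\lambda16^{i-j})\qquad\text{over } i\in\{-1,\dots,j-1\}.$$
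The *shell* $A_j(\lambda)$ consists of the elements with level in $(a_j(\lambda),j]$. It is nonempty. For two configurations, define
$$\rho=\sum_{j=0}^m16^j\,\mathbb E_\lambda J(A_j(\lambda),A_j'(\lambda)),$$
where $\lambda$ is uniform on $[8,16]$. This satisfies the triangle inequality. Stabilizing a maximizer by a random linear term is in the spirit of [15].

**Lemma A.1.** With $x_j$ evaluated before the change:

1. inserting one element gives $\rho\le C\max_j1/x_j$;
2. lowering one element from level $k+1$ to level $k$ gives $\rho\le C/x_k$.

*Proof.* **Location of the maximizer.** Fix $j$ and write $n_i=M_j-M_i$, $z_i=16^{i-j}$ and $a=a_j(\lambda)$. Note that $\lambda z_i\le1$. Comparing $a$ with $-1$ gives $n_a\ge M_je^{-\lambda z_a}$, and so $M_a\le\lambda z_aM_j$. Hence
$$n_a\ge M_j/e,\qquad\text{and}\qquad x_a\le16x_j\ \text{ if }a\ge0.\tag{1}$$
For $a<i<j$, comparing $a$ with $i$ gives $n_i\le M_je^{-\lambda z_i/2}$. So $M_i\ge\lambda z_iM_j/4$, and
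$$x_i\ge2x_j\qquad(a<i<j).\tag{2}$$

**Effect on one shell.** We claim that an insertion at any level $k$ satisfies
$$\mathbb E_\lambda J(A_j,A'_j)\le24/M_j.\tag{3}$$
We may assume $k\le j$ and $M_j\ge9$. By (1), the old and new maximizers $a,a'$ lie in $I=\{i:n_i\ge M_j/4\}$. Put $\eta=4/M_j$. On $I$, the logarithm of the old objective is $f(i)+\lambda z_i$ with $f(i)=\ln n_i$. The insertion adds
$$h(i)=\ln(1+1/n_i)\,\mathbf 1[i<k]\in[0,\eta].$$
This function is nondecreasing until it drops to zero. It is therefore a sum of two monotone functions, each of oscillation at most $\eta$.

Consider adding one such monotone function to any $f$ on $I$. The largest maximizer moves weakly in the same direction for all $\lambda$. The function $\Phi(\lambda)=\max_i(f(i)+\lambda z_i)$ has derivative $z_{a(\lambda)}$ almost everywhere. So the integral over $[8,16]$ of the absolute change in $z_{a(\lambda)}$ equals
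$$\big|(\Phi_{\rm new}-\Phi)(16)-(\Phi_{\rm new}-\Phi)(8)\big|\le\eta.$$
Applying this twice gives $\mathbb E_\lambda|z_a-z_{a'}|\le\eta/4$.

Since $a'$ maximizes the old logarithmic objective to within $\eta$,
$$|\ln n_a-\ln n_{a'}|\le16|z_a-z_{a'}|+\eta.$$
Without the inserted element the two shells are nested, and the left side bounds their Jaccard distance. The inserted element contributes at most another $\eta$. The expected total is at most $6\eta$, proving (3).

**Insertion.** Insert at level $k$. The objectives with $i\ge k$ do not change, and the others can only increase. So shell $j$ changes only if $a'_j(\lambda)<k\le j$. Let $Q$ be the set of $j$ for which this holds for some $\lambda$. By (2) in the new configuration, $x'_i\ge2x'_j$ for all $i<j$ in $Q$. Using (3) and $x_j\le x_j'\le2x_j$,
$$\rho\le48\sum_{j\in Q}1/x'_j\le96\max_j1/x_j.$$

**Lowering.** Shells $j<k$ do not change. Shell $k$ undergoes an insertion, which contributes at most $24/x_k$. For $j>k$, only the objective at $i=k$ changes, and it decreases. So shell $j$ changes only if $a_j(\lambda)=k$.

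Let $Q$ now be the set of $j>k$ for which this holds for some $\lambda$. Both configurations arise by one insertion from the configuration without the moved element. By (3), each $j\in Q$ contributes at most $96/x_j$. By (2), the values $1/x_j$ at least double along $Q$. By (1), each is at most $16/x_k$. Their sum is thus at most $32/x_k$. ∎

*Proof of the lower bound.* Fix an extractor of size at most $K$. Let $m$ be maximal with $2\cdot16^m\le K$. For $0\le j\le m$, draw an integer $t_j$ uniformly from $[16^j,2\cdot16^j)$. The $t_j$ and $\lambda$ are independent and shared by all targets.

Make $S_v$ a configuration by giving $w$ the least level $j$ with $d(v,w)\le t_j$, or level $m+1$ if there is none. Let $\rho(u,v)$ be the distance between the configurations of $u$ and $v$. We claim that every edge $uv$ satisfies
$$\mathbb E\rho(u,v)\le CK\,J(S_u,S_v)+C\log K.\tag{4}$$
As $\rho\le K$, we may assume $J(S_u,S_v)\le1/2$. Then each scope contains at least half of $U=S_u\cup S_v$. We transform each configuration into the one on $U$ whose levels are defined by $\min\{d(u,\cdot),d(v,\cdot)\}$. By symmetry it suffices to treat $u$.

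First insert the nodes of $U\setminus S_u$, with levels defined by $d(u,\cdot)$. Since $S_u$ is connected, $M_j\ge\min\{16^j,|S_u|\}$ throughout. Hence $1/x_j\le K/|S_u|\le2K/|U|$. By Lemma A.1(1), the insertions cost at most $CK\,J(S_u,S_v)$ in total.

Next replace $d(u,\cdot)$ by the minimum of the two distances, one node at a time. Each distance, and so each level, falls by at most one. Let $M(t)=|U\cap B_u(t)|$. The moves from level $k+1$ to level $k$ raise $M_k$ in unit steps from $M(t_k)$ to at most $M(t_k+1)$. By Lemma A.1(2), they cost at most
$$C\,16^k\ln\frac{M(t_k+1)}{M(t_k)}.$$
The expectation over $t_k$ telescopes to $C\ln\big(M(2\cdot16^k)/M(16^k)\big)$. The sum over $k$ is at most $C\ln|U|\le C\ln(2K)$. This proves (4).

Finally, MinHash applied to the $j$-th shells gives a clustering of radius at most $2\cdot16^j$. Since $\gamma$ is nonincreasing,
$$\Gamma(K)\le2+30\sum_{j=0}^m16^j\gamma(2\cdot16^j)\le2+\frac{30}{|E|}\sum_{uv\in E}\mathbb E\rho(u,v).$$
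By (4) and Proposition 3.1, this is at most $C(DK\mathcal E+\log K)$. ∎

### A.4 Proofs on Rates and Tightness

*Proof of Corollary 3.2.1.* For an edge $uv$ and $r\ge1$, we have $B_u(r-1)\subseteq B_v(r)$, and symmetrically. Using $1-1/y\le\ln y$,
$$J(B_u(r),B_v(r))\le\ln\frac{|B_u(r)|}{|B_u(r-1)|}+\ln\frac{|B_v(r)|}{|B_v(r-1)|}.\tag{5}$$
Applying MinHash to the balls and summing over $r$ gives $\Gamma(K)\le1+2\ln N$. Part 1 follows, since $\varepsilon(K)=0$ for $K\ge N$.

By [9], for each $r\ge1$ one can delete $O_H(|E|/r)$ edges of an $H$-minor-free graph so that every remaining component has diameter at most $r$ in the metric of $G$. Thus $\gamma(r)=O_H(1/r)$, which gives part 2.

For part 3, apply MinHash to the sets $F(S_v)$, and let $c(v)\in S_v$ be the first coordinate of the selected pair. By Proposition 3.1,
$$\Pr[c(u)\ne c(v)]\le2\|e_u-e_v\|^2.\tag{6}$$
Hence $\gamma(K)\le2\varepsilon(K)$. Conversely, if $\sup_G\gamma(r)\to0$ then $\sup_G\Gamma(K)/K\to0$, and Theorem 3.2 applies. ∎

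*Proof of Corollary 3.2.2.* Use Appendix A.2 with independent uniform pairs. Choose a node $z$ whose mean distance to a uniform node is at most $\bar d$. At radius $r$, map $B_z(r)$ to $z$ and fix all other nodes. This separates a pair with probability at most $2\Pr_v[d(v,z)>r]$. So the corresponding $\Gamma(K)$ is at most $2\bar d$, and the all-pairs energy $\mathcal E_{\rm all}$ is at most $C(\bar d+\log K)/K$. Now $\|P\|_F^2=N$ and
$$\|P\|_2^2\ge\frac1N\Big\|\sum_ve_v\Big\|^2=N(1-\mathcal E_{\rm all}/2).\qquad∎$$

*Proof of Theorem 3.3.* **Part 1.** Each class of a radius-$r$ clustering has at most $\Delta^{r+1}$ nodes. So $\gamma(r)\ge\beta/\Delta$ whenever $\Delta^{r+1}\le N/2$, and $\Gamma(K)=\Omega(\min\{K,\log N\})$. For a large constant $K_0$ and small $c$, this is at least twice the term $C\log K$ of Theorem 3.2 whenever $K_0\le K\le N^c$. That gives the lower bound in this range. For $K<K_0$, use $\varepsilon(K)\ge\gamma(K)/2$. The upper bound follows from Corollary 3.2.1 and $\mathcal E\le2$.

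**Part 2.** Balls grow by a factor of at least $1+\beta/\Delta$ until they exceed $N/2$ nodes, so $\bar d=O(\log N)$. Take the extractor of Corollary 3.2.2. Each scope has between $K/4$ and $3K/4$ nodes, and hence at least $\beta K/(4\Delta)$ outside neighbors.

For large $K$, adding two of these neighbors gives each target at least $K$ candidate scopes. A set can be a candidate only for its own members, of which there are at most $K$. By Hall's theorem we can choose pairwise distinct candidates. Each $F(S_v)$ moves by $O(\Delta/K)$ in Jaccard distance, so $\mathcal E_{\rm all}=O(\log N/K)$ still holds. The preceding display gives the claim.

**Part 3.** A finite $U\subset\mathbb Z^2$ has edge boundary $|\partial U|\ge4\sqrt{|U|}$, since each row and column it meets contributes two boundary edges. The $k$-th closest lattice point to $w$ has $1+d\ge\sqrt{k/2}$. Thus
$$\sum_{v\in U}\frac1{1+d(v,w)}\le2\sqrt{2|U|}\le|\partial U|.\tag{7}$$
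Let $f_w(v)=\mathbf 1[w\in S_v]/|S_v|$. Call $v$ *central* if both its coordinates lie in $(2K,n-2K]$. At least $n^2/4$ nodes are central. If $w$ belongs to the scope of a central node, the support of $f_w$ avoids the border of the grid. Integrating (7) over its level sets gives
$$\sum_v\frac{f_w(v)}{1+d(v,w)}\le\sum_{uv\in E}|f_w(u)-f_w(v)|.$$
Sum this over all such $w$. By connectivity, the $k$-th closest node of $S_v$ to $v$ has $1+d\le k$. So each central $v$ contributes at least $H_{|S_v|}/|S_v|\ge H_K/K$ on the left, where $H_k$ is the harmonic number. On the right,
$$\sum_w|f_w(u)-f_w(v)|\le2J(S_u,S_v)\le10\|e_u-e_v\|^2.$$
As $|E|\le2n^2$, we obtain $\mathcal E\ge H_K/(80K)$.

**Part 4.** For $S_v=\{v,\dots,v+K-1\}$, adjacent nodes have $J(F(S_u),F(S_v))=6/(3K+1)$. So $\mathcal E\le4/K$. For $r\le K$, a radius-$r$ clustering has at least $N/(2r+1)>1$ classes, and cuts at least that many edges. Hence $\gamma(r)\ge1/(2r+1)$, and summing gives the claim. ∎

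### A.5 Proofs on Load and Practical Extractors

*Proof of Theorem 3.4.* The map $c$ in (6) has $c(v)\in S_v$, so each of its classes has at most $B$ nodes. Thus $\kappa(B)\le2\mathcal E$. Conversely, split each part of an optimal partition into connected components, which cuts no further edges. Let $S_v$ be the component containing $v$. The load is at most $B$ and the energy is $2\kappa(B)$. ∎

*Proof of Proposition 3.5.* We have $|F(S)\triangle F(T)|\le(2\Delta+1)|S\triangle T|$. So Proposition 3.1 gives $\|e_S-e_T\|^2=\Theta_\Delta(J(S,T))$. The upper bound follows by summing (5), with $\mathcal E_0=2$ absorbed because $|B_v(R)|\ge2$.

For the lower bound, each node at distance $L+1$ from $v$ lies in $B_u(L)$ for some neighbor $u$. All these balls lie in $B_v(L+1)$. With $y=|B_v(L+1)|/|B_v(L)|\le\Delta+1$,
$$\sum_{u\sim v}J(B_u(L),B_v(L))\ge1-\frac1y\ge\frac{\ln y}{\Delta+1}.$$
Sum over $v$ and $L<R$. ∎

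*Proof of Proposition 3.6.* **Normalized extractor.** Put $g(w)=\pi_v(w)/\deg w>0$. For $w\ne v$, the PPR equation says that $g(w)$ is $1-\alpha$ times the mean of $g$ over the neighbors of $w$. So some neighbor has a larger value, and following such neighbors leads to $v$. This proves connectivity. Reversibility gives $\pi_v(w)/\deg w=\pi_w(v)/\deg v$, so $w\in S_v$ if and only if $v\in S_w$. Since $\pi_v$ sums to one, the size and load are at most $1+1/\theta$.

**The graph.** Take a clique of $h\ge3$ hubs and a $(3,\beta)$-expander on $n=q\binom h2$ further nodes. Such expanders exist for an absolute $\beta>0$ and all large even $q$. Split the expander nodes into groups of size $q$, one for each pair of hubs, and join each node to its two hubs. Expander nodes now have degree $5$, hubs have degree $(h-1)(q+1)$, and $|E|\le9n/2$.

**Top-$K$ extraction.** The walk goes from one hub to any other given hub in two steps with probability at least $1/(10h)$. From an expander node, it reaches a hub in one step with probability $2/5$. So for every node $v$ and hub $b$,
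$$\pi_v(b)\ge\frac{\alpha(1-\alpha)^3}{25h}.$$
Let $K=\lceil25h/(\alpha(1-\alpha)^3)\rceil$. At most $K$ nodes have score at least $1/K$, and these include $v$ and all hubs. Thus each top-$K$ scope contains $v$ and all hubs, and is connected. Each $F(S_v)$ consists of the $h^2$ hub pairs and at most $11K$ other pairs. Proposition 3.1 gives
$$\|e_u-e_v\|^2\le44K/h^2=O_\alpha(1/K).$$

**Normalized extraction.** A partition with parts of size at most $N/4\le n/2$ cuts at least $\beta n/2$ expander edges. This is at least a $\beta/9$ fraction of $E$. By Theorem 3.4, the energy is at least $\beta/18$. ∎
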